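\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{thmnum}{Theorem}
\newtheorem{cornum}{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title[Entrywise Errors of CUR Approximations]{Entrywise Errors of CUR Approximations from Uniform Samples of an Arbitrary Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

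\begin{document}

\begin{abstract}
A CUR approximation built from uniformly sampled rows and columns can be arbitrarily bad in norm. This article asks on what fraction of the entries it can be bad when nothing is assumed about the matrix. For $d$ rows and $d$ columns, we show that the entries of $A-CU_k^\dagger R$ have nearly the same distribution of magnitudes as those of the observed matrix $U-U_k$, with discrepancy of order $\sqrt{k/d}$. Hence $O(k)$ uniform samples give a relative error bound outside a small fraction of the entries, with no coherence, spectral gap, or small-noise condition. For the untruncated approximation $CU^\dagger R$, an arbitrarily small perturbation of a low-rank matrix can be amplified by an arbitrarily large factor on more than $58\%$ of the entries. Nevertheless, for every matrix, a universal positive fraction of the entries have error at most $O(\sqrt d)$ times the noise level, and this order is optimal.
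\end{abstract}

\maketitle

\section{Introduction}

When the entries of a data matrix $A$ are expensive to obtain, the simplest way to approximate it is to draw a few columns $C$ and a few rows $R$ uniformly at random and to join them through their intersection $U$. One then reports either $CU^\dagger R$ or, if a target rank $k$ is known, $CU_k^\dagger R$, where $U_k$ is the truncated SVD of $U$. Neither formula reads any other part of $A$.

Hamm and Huang \cite{HH19} analyze both formulas when $A$ is a perturbation of a matrix of rank $k$. Their bound for $CU_k^\dagger R$ requires the noise to be smaller than the $k$-th singular value of the noiseless intersection \cite[Theorem 5.8]{HH19}. Their bound for $CU^\dagger R$ contains the norm of the pseudoinverse of the noisy intersection, which is not controlled \cite[Proposition 5.5]{HH19}, although this formula does well in their experiments. Their guarantee for uniform sampling depends on the condition number and on the largest row and column \cite[Corollary 6.5]{HH19}.

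Some hypothesis is needed for a bound in norm, since a uniform sample will miss a single large entry. In that example, however, only one entry is wrong. This suggests a different question: \textit{if nothing is assumed about the low-rank part or the noise, on what fraction of the entries can a CUR approximation fail?} The answer is not evident, because one small singular value of $U$ enters every entry of the product.

We answer the question for both formulas. For $CU_k^\dagger R$, the fraction tends to zero once the number of samples is large compared with $k$, and the distribution of the errors can be read from $U$. For $CU^\dagger R$, it is governed by the aspect ratio of $U$. It can exceed one half when $U$ is square, but it stays bounded away from one.

\section{Main Results}

We summarize the results here and refer to the full statements below. Throughout, $A$ is an arbitrary $m\times n$ matrix, from which $r$ rows and $c$ columns are drawn independently and uniformly with replacement. We put $d=\min\{r,c\}$ and $D=\max\{r,c\}$. The \textit{noise level} $\nu=\|A-A_k\|_F/\sqrt{mn}$ is the root mean square error of the best rank $k$ approximation.

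\subsection{Approximations with Enforced Rank}

The error matrix $A-CU_k^\dagger R$ equals $U-U_k$ on the intersection. This block was used to fit the approximation, yet it is a representative sample of the whole error.

\begin{thmnum}[Theorem \ref{THM:Histogram}]\label{THM:IntroA}
For every $t>0$, the distribution functions of the magnitudes of the entries of $A-CU_k^\dagger R$ and of $U-U_k$ agree up to a horizontal shift of $t$ and a vertical shift of expected size $O\big(\sqrt{k/d}\,(1+\nu/t)\big)$.
\end{thmnum}

The constant is universal, and at $t=\nu$ the order $\sqrt{k/d}$ cannot be improved.

\begin{cornum}[Corollary \ref{COR:Relative}]
Outside a set of entries of expected density $O(\eps^{-1}\sqrt{k/d})$, the Frobenius error of $CU_k^\dagger R$ is at most $(1+\eps)\|A-A_k\|_F$ in root mean square.
\end{cornum}

\subsection{Approximations without Truncation}

\begin{thmnum}[Theorems \ref{THM:Oversampled} and \ref{THM:Square}]\label{THM:IntroB}
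The expected fraction of the entries of $A-CU^\dagger R$ which exceed $T\nu$ in magnitude is at most
\[\frac{d}{D+1}+O\big(\sqrt{k/d}+T^{-2/3}\big).\]
Moreover, if $d$ exceeds a universal multiple of $k$, then the expected fraction of the entries which are $O(\sqrt d\,\nu)$ is bounded below by a universal positive constant, even when $r=c$.
\end{thmnum}

\begin{thmnum}[Proposition \ref{PROP:Lower} and Theorem \ref{THM:Majority}]\label{THM:IntroC}
The orders $d/D$ and $\sqrt d$ in Theorem \ref{THM:IntroB} are optimal. If $r=c$ is large, then for every $T$ there are arbitrarily small perturbations of a rank $k$ matrix for which, on average, more than $58\%$ of the entries of $A-CU^\dagger R$ exceed $T$ times the largest entry of the perturbation.
\end{thmnum}

\subsection{Layout}

Section \ref{SEC:Notation} fixes notation. Section \ref{SEC:Tools} collects three estimates and discusses earlier work. Sections \ref{SEC:Truncated}, \ref{SEC:Untruncated}, and \ref{SEC:Lower} prove Theorems \ref{THM:IntroA}, \ref{THM:IntroB}, and \ref{THM:IntroC}, respectively. Two auxiliary results are proved in the appendices.

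\section{Notations}\label{SEC:Notation}

The field $\K$ is $\R$ or $\mathbb{C}$, and $[n]=\{1,\dots,n\}$. Submatrices are written $A(I,J)$, $A(I,:)$, and $A(:,J)$, with repeated indices allowed. We write $A_k$ for a truncated SVD of order $k$, with ties broken by any fixed rule, and $A_k^\dagger$ for its Moore--Penrose pseudoinverse. Vectors carry the Euclidean norm, and $x\lesssim y$ means that $x$ is at most a universal constant times $y$.

Fix $A\in\K^{m\times n}$ and $1\le k\le d$. The indices $I=(i_1,\dots,i_r)$ and $J=(j_1,\dots,j_c)$ are independent and uniform on $[m]$ and $[n]$, and $C=A(:,J)$, $R=A(I,:)$, $U=A(I,J)$. Let $\rms(S)$ denote the root mean square of the magnitudes of the entries of a matrix $S$. We write
\[A=L+E,\qquad L=A_k,\qquad \nu=\rms(E),\]
so that
\begin{equation}\label{EQ:Moments}
\E\frac{\|E(:,J)\|_F^2}{m}=c\nu^2,\qquad \E\frac{\|E(I,:)\|_F^2}{n}=r\nu^2,\qquad \E\|E(I,J)\|_F^2=rc\nu^2.
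\end{equation}

Let $F_S(s)$ be the fraction of the entries of $S$ whose magnitude exceeds $s$. For matrices $S,S'$ of any sizes and $t>0$, define
\[\dist_t(S,S')=\sup_{s\ge0}\,\max\{F_S(s+t)-F_{S'}(s),\;F_{S'}(s+t)-F_S(s)\}.\]
With $t$ fixed, we use the functions $\phi_s(z)=\min\{1,(|z|-s)_+/t\}$ for $s\geq0$, which are $(1/t)$--Lipschitz on $\K$. Let $\Phi_s(S)$ be the average of $\phi_s$ over the entries of $S$. Since $F_S(s+t)\le\Phi_s(S)\le F_S(s)$,
\begin{equation}\label{EQ:Ramp}
\dist_t(S,S')\le\sup_{s\ge0}|\Phi_s(S)-\Phi_s(S')|.
\end{equation}

\section{Three Estimates}\label{SEC:Tools}

Each column of the error is the corresponding column of $A$ minus a combination of the sampled columns, and likewise for rows. We first bound the coefficients of these combinations. We then show that combinations with such coefficients cannot behave very differently on and off the sample.

\subsection{Bounds on the Coefficients}

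Neither of the following lemmas requires a gap between singular values.

\begin{lemma}\label{LEM:Leverage}
Let $B\in\K^{r\times(c+1)}$, and let $V$ consist of its first $\min\{k,\rank B\}$ right singular vectors. Put $h_b=\|V(b,:)\|^2$, so that $\sum_bh_b\le k$. If $U$ is obtained by deleting column $b$ of $B$, and $y=U_k^\dagger B(:,b)$, then
\[\frac{\|y\|^2}{1+\|y\|^2}\le h_b.\]
If $k=r$, then $h_b=(B^\dagger B)_{bb}$, and $h_b<1$ implies $Uy=B(:,b)$.
\end{lemma}

\begin{proof}
Let $\ell=\min\{k,\rank U\}$. The inequality is trivial if $\ell=0$. Otherwise, let $\Pi_U$ and $\Pi_B$ be the products of the $\ell$ largest squared singular values of $U$ and $B$, both of which are positive. Let $W_U$ and $W_B$ consist of the corresponding left singular vectors. Since $BB^*=UU^*+B(:,b)B(:,b)^*$, Cauchy interlacing and the determinant formula for a rank one update give
\begin{align*}
\Pi_B&\ge\det(W_U^*BB^*W_U)=\Pi_U\,(1+\|y\|^2),\\
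\Pi_U&\ge\det(W_B^*UU^*W_B)=\Pi_B\,(1-\|V(b,[\ell])\|^2)\ge\Pi_B\,(1-h_b).
\end{align*}
Thus $(1+\|y\|^2)(1-h_b)\le1$, which is the inequality claimed.

If $k=r$, then $VV^*=B^\dagger B$. In this case $h_b<1$ means that some null vector of $B$ has nonzero $b$-th coordinate, so $B(:,b)$ lies in the range of $U$.
\end{proof}

Lemma \ref{LEM:Leverage} says almost nothing when $k=r=c$. The next lemma covers that case.

\begin{lemma}\label{LEM:FewLarge}
Let $B\in\K^{(r+1)\times c}$. For $a\in[r+1]$, let $U^{(a)}$ be $B$ with row $a$ deleted. Let $\xi^{(a)}$ be the row vector with $1$ in position $a$ and $-B(a,:)(U^{(a)})^\dagger$ in the other positions. Then for each $p\in[r+1]$ there is a set $K\subset[r+1]$ of size $p$ such that
\[|\xi^{(a)}_b|\le1\qquad\text{for all }a\in K,\ b\notin K.\]
\end{lemma}

\begin{proof}
For $\lambda>0$, let $G=(BB^*+\lambda\,\mathrm{Id})^{-1}$. By block inversion, $G(a,:)/G_{aa}$ has $1$ in position $a$ and $-B(a,:)U^{(a)*}(U^{(a)}U^{(a)*}+\lambda\,\mathrm{Id})^{-1}$ elsewhere. It therefore tends to $\xi^{(a)}$ as $\lambda\to0$.

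Let $K$ index $p$ largest diagonal entries of $G$, and pass to a sequence $\lambda\to0$ along which $K$ is constant. As $G$ is positive definite, $|G_{ab}|\le\sqrt{G_{aa}G_{bb}}\le G_{aa}$ for $a\in K$ and $b\notin K$.
\end{proof}

\subsection{A Uniform Sampling Bound}

Let $X=(x_1,\dots,x_N)$ be independent uniform elements of $[M]$. For $h\in\K^M$, put
\[\Delta(h)=\sup_{s\ge0}|\Phi_s(h)-\Phi_s(h(X))|\in[0,1].\]

\begin{proposition}\label{PROP:Uniform}
Fix an affine subspace $\mathcal F\subset\K^M$ of dimension at most $q$, where $q\geq1$, and a matrix $\Psi$ with $M$ rows. Let $\beta=\|\Psi\|_F/\sqrt M$. There is a random variable $\omega\ge0$, with $\Prob(\omega>u)\le e^{-u^2}$ for $u\geq0$, such that
\[\Delta(f+\Psi y)\lesssim\frac1{\sqrt N}\Big(\sqrt q+\frac{\beta\|y\|}{t}+\omega\Big)\]
simultaneously for all $f\in\mathcal F$ and all vectors $y$.
\end{proposition}

Thus $f$ and $y$ may depend on the sample, and the size of $f$ plays no role. We will place the low-rank part of $A$ in $\mathcal F$ and the noise in $\Psi$. Note that $\E\omega\le1$. The proof is in Appendix \ref{APP:Uniform}.

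\subsection{Earlier Work}

Relative error CUR algorithms for arbitrary matrices, such as \cite{BW17,DMM08}, inspect the whole matrix to choose rows and columns. For uniform sampling, Chiu and Demanet \cite{CD13} assume incoherence and regularize the pseudoinverse. The analysis of \cite{HH19} is developed further in \cite{HH20,HH21}, and Park and Nakatsukasa \cite{PN24} study oversampling. The error bounds in these works depend on the conditioning of the sampled subspaces.

Huang \cite{Hu26} gives local expansions of $CU_k^\dagger R$. That paper also shows that $(CU^\dagger R)_k$ can have unbounded error under small noise, and that its mean square error under Gaussian noise is infinite for oversampled intersections with $|r-c|\le1$. Lazzarino, Pearce, and Pritchard \cite{LPP26} show that the Frobenius error of CUR cannot be estimated from a few columns in the worst case. Theorem \ref{THM:IntroA} avoids that obstruction by estimating the distribution of the errors.

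Guarantees on most entries without incoherence are known for other estimators when the observed entries are scattered at random \cite{HKKMS22,KLLST23,SAJ04}. We are not aware of such a result for the two CUR formulas with arbitrary noise.

Several of our tools are borrowed. The exchangeability argument for leverage scores is that of Cohen et al.\ \cite{CLMMPS15}, and Lemma \ref{LEM:Leverage} adapts it to the truncated SVD. Predicting a held-out entry by CUR is the basis of bi-cross-validation \cite{OP09}. The comparison of distribution functions through Lipschitz ramps follows Koltchinskii and Panchenko \cite{KP02}. Our main lower bound uses the standard correspondence between determinants and assignments, the cover formula of Linusson and W\"astlund \cite{LW04}, and the computation of matching numbers in sparse random graphs due to Karp and Sipser \cite{KS81}.

\section{Error Analysis with Enforced Rank}\label{SEC:Truncated}

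\subsection{The Distribution of the Error}

\begin{theorem}\label{THM:Histogram}
For every $A\in\K^{m\times n}$, $1\le k\le d$, and $t>0$,
\[\E\,\dist_t\big(A-CU_k^\dagger R,\;U-U_k\big)\lesssim\sqrt{\frac kd}\,\Big(1+\frac\nu t\Big).\]
\end{theorem}

\begin{proof}
Let $S=A-CU_k^\dagger R$, and let $P=UU_k^\dagger$, which is an orthogonal projection of rank at most $k$. Then
\[S(I,:)=R-PR,\qquad S(I,J)=U-U_k.\]
In view of \eqref{EQ:Ramp}, it suffices to compare $S$ with $S(I,:)$, and then $S(I,:)$ with $S(I,J)$.

For the first comparison, condition on $J$ and fix $j\in[n]$. With $y_j=U_k^\dagger A(I,j)$,
\begin{equation}\label{EQ:Column}
S(:,j)=\big[E(:,j)+L(:,j)-L(:,J)y_j\big]-E(:,J)y_j.
\end{equation}
The bracket belongs to the affine space $E(:,j)+\operatorname{range}(L)$, which has dimension at most $k$ and does not depend on $I$. Proposition \ref{PROP:Uniform}, with $X=I$ and $\Psi=-E(:,J)$, gives
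\begin{equation}\label{EQ:ColumnDeviation}
\Delta(S(:,j))\lesssim\frac1{\sqrt r}\Big(\sqrt k+\frac{\beta\|y_j\|}t+\omega_j\Big),\qquad \E\beta^2=c\nu^2.
\end{equation}

Now let $j$ be uniform and independent of $(I,J)$, and apply Lemma \ref{LEM:Leverage} to $B=A(I,(J,j))$. The $c+1$ vectors $y$ obtained by deleting the different columns all have the law of $y_j$. Summing the lemma over these columns yields
\[\E\frac{\|y_j\|^2}{1+\|y_j\|^2}\le\frac k{c+1}.\]
Hence both $\Prob(\|y_j\|>1)$ and $\E[\|y_j\|^2\mathbf 1_{\|y_j\|\le1}]$ are at most $2k/c$. We use $\Delta\le1$ when $\|y_j\|>1$, and \eqref{EQ:ColumnDeviation} with Cauchy--Schwarz otherwise. Averaging over the columns gives
\begin{equation}\label{EQ:First}
\E\sup_s|\Phi_s(S)-\Phi_s(S(I,:))|\lesssim\frac kc+\sqrt{\frac kr}\Big(1+\frac\nu t\Big).
\end{equation}

For the second comparison, condition on $I$ and fix $a\in[r]$. Then
\[S(i_a,:)=\big[E(i_a,:)+L(i_a,:)-P(a,:)L(I,:)\big]-P(a,:)E(I,:).\]
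The bracket belongs to the translate of the row space of $L$ by $E(i_a,:)$. Apply Proposition \ref{PROP:Uniform} to the transposed vectors, with $X=J$ and $\Psi=-E(I,:)^T$. This time $\E\beta^2=r\nu^2$, and
\[\frac1r\sum_{a=1}^r\|P(a,:)\|\le\frac{\|P\|_F}{\sqrt r}\le\sqrt{\frac kr}.\]
Averaging over $a$ gives
\begin{equation}\label{EQ:Second}
\E\sup_s|\Phi_s(S(I,:))-\Phi_s(S(I,J))|\lesssim\sqrt{\frac kc}\Big(1+\frac\nu t\Big).
\end{equation}
Adding \eqref{EQ:First} and \eqref{EQ:Second} completes the proof.
\end{proof}

\begin{example}
The order $\sqrt{k/d}$ is optimal at $t=\nu$. Let $H$ have $2k$ orthogonal rows with entries $\pm1$, and let $A=\diag(\alpha)H$, where the $\alpha_a$ are distinct numbers in $[1,1+1/(10r)]$. Then $\nu<0.8$. Let $N_a$ be the number of times that row $a$ is sampled.

Fix $r\ge k$ and let $c\to\infty$, so that $H(:,J)H(:,J)^*/c\to\mathrm{Id}$ almost surely. The nonzero eigenvalues of $UU^*/c$ tend to the nonzero numbers $N_a\alpha_a^2$, which are distinct and respect the order of the $N_a$. In the limit, $CU_k^\dagger R$ reproduces the $k$ most frequently sampled rows of $A$ (all sampled rows, if there are fewer) and vanishes on the others. Thus at least half of the entries of the error exceed $0.9$, whereas $F_{U-U_k}(0.1)$ is the share of the sample taken by the $k$ least frequent rows. Consequently
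\[\liminf_{c\to\infty}\E\dist_\nu(A-CU_k^\dagger R,U-U_k)\ge\frac1{2r}\sum_{a=1}^k\E|N_{2a}-N_{2a-1}|\ge\frac14\sqrt{\frac kr}.\]
The last step is H\"older's inequality, applied with $\E(N_2-N_1)^2=r/k$ and $\E(N_2-N_1)^4\le4(r/k)^2$.
\end{example}

\subsection{A Relative Error Bound}

For a set $\Omega$ of positions, let $S_{\Omega^c}$ be the matrix $S$ with the entries in $\Omega$ replaced by zero.

\begin{corollary}\label{COR:Relative}
Let $0<\eps\le1$ and $k\le d\le mn$. There is a set $\Omega\subset[m]\times[n]$, depending on $A$ and the sample, such that
\[\E\frac{|\Omega|}{mn}\lesssim\frac1\eps\sqrt{\frac kd}\qquad\text{and}\qquad \E\big\|(A-CU_k^\dagger R)_{\Omega^c}\big\|_F^2\le(1+\eps)^2\|A-A_k\|_F^2.\]
\end{corollary}

\begin{proof}
Let $S=A-CU_k^\dagger R$. If $\nu=0$, then $U=U_k$. Take $\Omega$ to be the support of $S$, and let $t\to0$ in Theorem \ref{THM:Histogram}.

Otherwise, let $t=\eps\nu$ and $\delta=\dist_t(S,U-U_k)$, and let $\Omega$ index the $\lceil\delta mn\rceil$ entries of $S$ of largest magnitude. Theorem \ref{THM:Histogram} gives the bound on $\E|\Omega|$. For every $s\ge0$,
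\[F_{S_{\Omega^c}}(s+t)\le(F_S(s+t)-\delta)_+\le F_{U-U_k}(s).\]
By stochastic domination and the triangle inequality, $\rms(S_{\Omega^c})\le t+\rms(U-U_k)$. Finally, $L(I,J)$ has rank at most $k$, so $\|U-U_k\|_F\le\|E(I,J)\|_F$. The conclusion follows from \eqref{EQ:Moments} and Minkowski's inequality.
\end{proof}

\begin{remark}
In the setting of \cite{HH19}, $A=L_0+E_0$ with $\rank L_0\le k$. Since $\|A-A_k\|_F\le\|E_0\|_F$, the corollary gives
\[\E\|(L_0-CU_k^\dagger R)_{\Omega^c}\|_F^2\le(2+\eps)^2\|E_0\|_F^2\]
for noise of any size.
\end{remark}

\begin{remark}
The expected density of $\Omega$ cannot be of smaller order than $k/d$. Take $m=r=d\ge2$. Let $k$ rows of $A$ be the coordinate functions on $\{\pm1\}^k$, and let the other rows vanish, so that $\nu=0$. Each nonzero row is missed with probability at least $1/4$, and it differs from every combination of the other rows in at least half of its entries. Hence $\E|\Omega|/(mn)\ge k/(8d)$. For fixed $\eps$, we do not know where the optimal density lies between $k/d$ and $\sqrt{k/d}$.
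\end{remark}

\section{Error Analysis without Truncation}\label{SEC:Untruncated}

From now on $S=A-CU^\dagger R$. The integer $k$ enters only through $L$, $E$, and $\nu$. Note that $\E F_S(t)=\Prob(|S_{ij}|>t)$, where $(i,j)$ is a uniform position independent of the sample. Passing to $A^*$ if necessary, we assume in the proofs that $r\le c$.

\subsection{Rectangular Intersections}

\begin{theorem}\label{THM:Oversampled}
There is a universal constant $\kappa$ such that for every $A$, $1\le k\le d$, and $t>0$,
\[\E F_S(t)\le\frac d{D+1}+\kappa\sqrt{\frac kd}+\kappa\Big(\frac\nu t\Big)^{2/3}.\]
\end{theorem}

\begin{proof}
Let $j$ be uniform, let $B=A(I,(J,j))$, and let $h$ be the last diagonal entry of $B^\dagger B$. By exchangeability, $\E h\le r/(c+1)$. For $0<\theta\le1/2$, Markov's inequality gives
\[\Prob(h>1-\theta)\le\frac r{c+1}+2\theta.\]

On the event $h\le1-\theta$, Lemma \ref{LEM:Leverage} with truncation order $r$ shows that $y_j=U^\dagger A(I,j)$ satisfies $\|y_j\|^2\le h/\theta$ and that $S(I,j)=0$. Hence
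\[F_{S(:,j)}(t)\le\Phi_0(S(:,j))\le\Delta(S(:,j)).\]
Both \eqref{EQ:Column} and \eqref{EQ:ColumnDeviation} hold for this choice of $y_j$. By Cauchy--Schwarz,
\[\E\big[F_{S(:,j)}(t)\mathbf 1_{h\le1-\theta}\big]\lesssim\sqrt{\frac kr}+\frac{\nu}{t\sqrt\theta}.\]
Take $\theta=(\nu/t)^{2/3}$. If this exceeds $1/2$ the theorem is trivial, and if $\nu=0$ we let $\theta\to0$.
\end{proof}

\subsection{Square Intersections}

Theorem \ref{THM:Oversampled} is vacuous for $r=c$. In that case the coefficient vector of a new row or column can be enormous with high probability. However, Lemma \ref{LEM:FewLarge} shows that, for a fixed fraction of the rows, the large coefficients are confined to a small set. There are few enough such sets for a union bound.

\begin{theorem}\label{THM:Square}
There are universal constants $\kappa_0,\kappa_1>0$ such that for every $A$ and $k\geq1$, all $r,c$ with $d\ge\kappa_1k$, and every $t>\kappa_1\sqrt d\,\nu$,
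\[\E F_S(t)\le1-\kappa_0.\]
\end{theorem}

\begin{proof}
Let $0<\theta<1/2$ be a universal constant to be chosen. Assume that $r\ge4k/\theta$, and put $p=\lceil\theta r\rceil$, so that $4k\le p\le2\theta r$.

Draw one more row index, obtaining $I'=(i_1,\dots,i_{r+1})$. Let $\xi^{(a)}$ and $K$ be given by Lemma \ref{LEM:FewLarge} for $B=A(I',J)$. The vector $z_a=\xi^{(a)}A(I',:)$ is row $i_a$ of the error of the CUR approximation formed from $J$ and the other $r$ row indices. By exchangeability,
\begin{equation}\label{EQ:Exchange}
\E F_S(t)=\frac1{r+1}\sum_{a=1}^{r+1}\E F_{z_a}(t).
\end{equation}

We first bound $z_a$ on the sampled columns. Let $Q$ be the orthogonal projection onto $\operatorname{range}(L(I',:))^\perp$. Since $\sum_a(1-Q_{aa})\le k$, at least $p-2k\ge p/2$ indices $a\in K$ satisfy $Q_{aa}\ge1/2$. Call these indices \textit{good}. For a good $a$, the vector $\gamma=Q(a,:)/Q_{aa}$ satisfies $\gamma_a=1$, $\gamma L(I',:)=0$, and $\|\gamma\|^2\le2$. Because $\xi^{(a)}$ minimizes $\|\xi B\|$ subject to $\xi_a=1$,
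\begin{equation}\label{EQ:InSample}
\Phi_0(z_a(J))\le\frac{\|\xi^{(a)}B\|}{t\sqrt c}\le\frac{\|\gamma E(I',J)\|}{t\sqrt c}\le\frac{\sqrt2\,\|E(I',J)\|_F}{t\sqrt c}.
\end{equation}

We next pass to all columns. Condition on $I'$. For each $K'\subset[r+1]$ of size $p$, let $\mathcal F_{K'}$ be the span of the rows of $L$ and the rows $E(i_b,:)$ with $b\in K'$. Its dimension is at most $k+p$. Apply Proposition \ref{PROP:Uniform} to each of these spaces, with $X=J$ and $\Psi=E(I',:)^T$. By the union bound, with probability at least $3/4$ all of the resulting variables satisfy
\[\omega_{K'}^2\le\log\Big(4\binom{r+1}p\Big)\lesssim r\theta\log(1/\theta).\]
By Markov's inequality and \eqref{EQ:Moments}, each of the bounds
\[\beta^2\le4(r+1)\nu^2,\qquad \|E(I',J)\|_F^2\le4(r+1)c\nu^2\]
also holds with probability at least $3/4$. Thus all three events occur with probability at least $1/4$. Suppose that they do.

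For a good $a$, let $y$ be $\xi^{(a)}$ with its coordinates in $K$ replaced by zero. Then $z_a-yE(I',:)\in\mathcal F_K$, and Lemma \ref{LEM:FewLarge} gives $\|y\|\le\sqrt r$. From \eqref{EQ:InSample}, Proposition \ref{PROP:Uniform}, and $c\ge r$, we obtain
\[F_{z_a}(t)\le\Phi_0(z_a(J))+\Delta(z_a)\lesssim\sqrt{\theta\log(1/\theta)}+\frac{\sqrt r\,\nu}t.\]
Choose $\theta$ small and then $\kappa_1\ge4/\theta$ large, so that this forces $F_{z_a}(t)\le1/2$. Then \eqref{EQ:Exchange} yields
\[1-\E F_S(t)\ge\frac14\cdot\frac{p/2}{r+1}\cdot\frac12\ge\frac\theta{32}.\qedhere\]
\end{proof}

\section{Lower Bounds}\label{SEC:Lower}

The examples below are real $M\times M$ random matrices. Their laws are invariant under permutations of the rows and of the columns, and the law of a leading block does not depend on $M$. As $M\to\infty$, the tuples $(I,i)$ and $(J,j)$ have no repetitions with probability tending to one. It therefore suffices to study the leading $(r+1)\times(c+1)$ block
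\[B=\begin{bmatrix}U&b\\a&z\end{bmatrix},\qquad S_{ij}=z-aU^\dagger b.\]
By Fubini's theorem, a strict lower bound on the probability of an event for $B$ also holds for some deterministic matrix when $M$ is large. That matrix may be required to have any property whose probability tends to one.

\subsection{Optimality of the Orders}

\begin{proposition}\label{PROP:Lower}
Let $1\le k\le d$.
\begin{enumerate}[(i)]
\item For every $T>0$, there is a matrix $A$ with $\E F_S(T\nu)\ge d/(50D)$.
\item If $r=c=d$, then for every $\eps>0$ there is a matrix $A$ with $\E F_S(\eps\sqrt d\,\nu)\ge1-2\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), assume that $r\le c$. Let $A=A_0+\eps G$, where all entries are independent, those of $A_0$ are Bernoulli with mean $1/(2c)$, and those of $G$ are standard Gaussian. Write $U_0,a_0,b_0$ for the blocks of $A_0$.

Each row or column of $U_0$ vanishes with probability at least $1/2$. Thus $b_0$ has a one in some zero row of $U_0$ with probability at least $1-e^{-r/(4c)}\ge r/(8c)$. Likewise, $a_0$ has a one in some zero column of $U_0$ with probability at least $1-e^{-1/4}>1/5$. Given $U_0$, these events are independent, and their probabilities are decreasing functions of $U_0$. Decreasing functions of independent variables are positively correlated (Harris's inequality), so both events occur with probability at least $r/(40c)$.

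In the singular vector bases of $U_0$, write $U_0=\diag(\Sigma,0)$ with $\Sigma$ invertible, and partition the Gaussian block accordingly. Then
\[U=\diag(\mathrm{Id},\eps\,\mathrm{Id})\,H_\eps,\qquad H_\eps\to H_0=\begin{bmatrix}\Sigma&0\\G_{21}&G_{22}\end{bmatrix}\quad(\eps\to0).\]
Almost surely $H_0$ has full row rank, so
\begin{equation}\label{EQ:Pole}
\eps U^\dagger=H_\eps^\dagger\diag(\eps\,\mathrm{Id},\mathrm{Id})\to\diag(0,G_{22}^\dagger).
\end{equation}
On the two events above, $a_0$ and $b_0$ have nonzero components in the null spaces of $U_0$ and $U_0^T$. By rotation invariance of $G_{22}$, the limit of $\eps\,aU^\dagger b$ is then almost surely nonzero, and $|S_{ij}|\to\infty$. Since $\nu\le\rms(A)\le2$ with probability tending to one for small $\eps$, (i) follows.

For (ii), let $A$ be standard Gaussian. The vector $\xi=(-aU^{-1},1)$ equals $v/v_{d+1}$, where $v$ is a unit normal to the first $d$ columns of $B$ and is uniform on the sphere. Given these columns, $S_{ij}$ is a centered Gaussian with variance $v_{d+1}^{-2}$. Hence
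\[\Prob(|S_{ij}|\le t)\le t\,\E|v_{d+1}|<t/\sqrt d.\]
Take $t=2\eps\sqrt d$ and a realization with $\nu\le2$.
\end{proof}

\begin{remark}
The independence of $I$ and $J$ is essential in Theorem \ref{THM:Square}. Suppose that $I=J$ and that $d$ is odd. Take $A=A_0+\eps G$ with $A_0$ skew-symmetric Gaussian. For distinct indices, $U_0$ almost surely has a one-dimensional null space, to which neither $a_0$ nor $b_0$ is orthogonal. Then \eqref{EQ:Pole} shows that $\E F_S(T\nu)$ can be arbitrarily close to $1$ for every $T$.
\end{remark}

\subsection{Failure on a Majority of the Entries}

In the proof of Proposition \ref{PROP:Lower}(i), the noise has two scales. With a continuum of scales, the size of a determinant is decided by an assignment problem.

Let $N=d+1$ and $0\le\lambda\le1$. Let $w_{ab}=(X_{ab}-\lambda/N)_+$, where the $X_{ab}$ are independent exponential variables of mean $1$. An \textit{assignment} is a set of positions with no two in the same row or column. Let $\tau$ be the least total weight of an assignment of size $N-k$ in $[N]\times[N]$. Let $\tau'$ be the least total weight of an assignment of size $N-k-1$ in $[N-1]\times[N-1]$.

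\begin{lemma}\label{LEM:Assignment}
Fix $k$. For all sufficiently large $N$, there is $\lambda\in(0,1)$ with $\Prob(\tau<\tau')>0.582$.
\end{lemma}

The proof is in Appendix \ref{APP:Assignment}.

\begin{theorem}\label{THM:Majority}
Fix $k\ge1$, and let $r=c=d$ be sufficiently large. For every $T>0$, there are a real matrix $L_0$ of rank $k$ and a matrix $E_0$ with entries in $[-1,1]$ such that $A=L_0+\delta E_0$ satisfies
\[\E F_S(T\delta)>0.58\]
for all sufficiently small $\delta>0$.
\end{theorem}

\begin{proof}
Take $\lambda$ from Lemma \ref{LEM:Assignment} and an $M\times M$ array of weights $w_{ab}$. Put $L_0=YZ^T$ and $(E_0)_{ab}=g_{ab}\eps^{w_{ab}}$ with $0<\eps<1$. Here the $g_{ab}$ and the entries of $Y,Z\in\R^{M\times k}$ are uniform on $[-1,1]$, independently of each other and of the weights.

Expand the determinants of $B$ and $U$ in complementary minors of $L_0$ and $\delta E_0$. As $\delta\to0$,
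\[\det B=\delta^{N-k}(\Theta+O(\delta)),\qquad\det U=\delta^{N-k-1}(\Theta'+O(\delta)).\]
The quantity $\Theta$ is a sum over the assignments of size $N-k$ in $[N]\times[N]$. Up to sign, each term is the product of the entries $g_{ab}\eps^{w_{ab}}$ of the assignment and the complementary $k\times k$ minor of $L_0$.

Distinct assignments give distinct monomials in $g$. Hence the coefficient of the lowest power $\eps^\tau$ is a nonzero polynomial in $(g,Y,Z)$, and is almost surely nonzero. The same holds for $\Theta'$ and $\eps^{\tau'}$. On the event $\tau<\tau'$, we therefore have $|\Theta/\Theta'|\to\infty$ almost surely as $\eps\to0$.

Fix $\eps$ so small that the event $\{\Theta'\ne0,\ |\Theta/\Theta'|>T\}$ has probability greater than $0.581$. For large $M$, there are deterministic $L_0$ of rank $k$ and $E_0$ for which it occurs on more than $58\%$ of the choices of $(I,i,J,j)$. For each of these finitely many choices, $S_{ij}/\delta=\det B/(\delta\det U)\to\Theta/\Theta'$ as $\delta\to0$.
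\end{proof}

For large square intersections, the worst-case fraction of entries with unbounded noise amplification thus lies between $0.58$ and $1-\kappa_0$. We have not determined its exact value.

\appendix

\section{Proof of Proposition \ref{PROP:Uniform}}\label{APP:Uniform}

We use two standard facts. For a bounded subset $\mathcal T$ of a real Euclidean space, let
\[\gamma_2(\mathcal T)=\inf\sup_{g\in\mathcal T}\sum_{p\ge0}2^{p/2}\dist(g,\mathcal T_p).\]
Here $\dist$ is Euclidean distance, and the infimum is over subsets $\mathcal T_p\subset\mathcal T$ with $|\mathcal T_0|=1$ and $|\mathcal T_p|\le2^{2^p}$.

\begin{enumerate}[(a)]
\item (Majorizing measures and generic chaining \cite{Ta14}.) For a standard Gaussian vector $\Gamma$, we have $\gamma_2(\mathcal T)\lesssim\E\sup_{g\in\mathcal T}\langle\Gamma,g\rangle$. If $0\in\mathcal T$ and $\sigma$ is a vector of independent random signs, then $\E\sup_{g\in\mathcal T}|\langle\sigma,g\rangle|\lesssim\gamma_2(\mathcal T)$.
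\item Let $\mathcal V\subset[0,1]^N$ be parametrized by $q'\ge1$ real variables. Suppose that, for each $a\in[N]$ and $\theta\in[0,1)$, the condition $v_a>\theta$ is a quadratic inequality in the parameters. By Warren's bound on sign patterns \cite{Wa68}, the VC-subgraph dimension of $\mathcal V$ is $O(q')$. Hence $\mathcal V$ contains an $\eta\sqrt N$--net of size $(2/\eta)^{O(q')}$ for every $0<\eta\le1$ \cite[Theorem 2.6.7]{VW96}.
\end{enumerate}

For $\rho>0$, let $Z_\rho=\sup\{\Delta(f+\Psi y):f\in\mathcal F,\ \|y\|\le\rho\}$. Given $X$, define
\[\mathcal T=\{\Psi(X,:)y:\|y\|\le\rho\},\qquad\mathcal V_g=\big\{\big(\phi_s(f(x_a)+g_a)\big)_{a\in[N]}:f\in\mathcal F,\ s\ge0\big\},\]
and $\mathcal V=\bigcup_{g\in\mathcal T}\mathcal V_g$. Taking $s$ large shows that $0\in\mathcal V$. Symmetrization and (a) give
\[\E Z_\rho\lesssim\frac1N\,\E\gamma_2(\mathcal V).\]

Regard $\K^N$ as a real space. By (a) and Cauchy--Schwarz, $\gamma_2(\mathcal T)\lesssim\rho\|\Psi(X,:)\|_F$. Choose sets $\mathcal T_p$ which attain this bound.

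For fixed $g$, the condition $\phi_s(f(x_a)+g_a)>\theta$ reads $|f(x_a)+g_a|^2>(s+t\theta)^2$. This is quadratic in at most $2q+1$ real parameters. By (b), $\mathcal V_g$ contains a net with at most $2^{2^p}$ points and radius $\eta_p\sqrt N$, where $\eta_p=2^{1-2^p/(\kappa q)}$ and $\kappa$ is universal. (If $\eta_p\geq1$, a single point suffices.)

Let $\mathcal W_{p+1}$ be the union of these nets over $g\in\mathcal T_p$, and let $\mathcal W_0=\{0\}$. Then $|\mathcal W_{p+1}|\le2^{2^{p+1}}$. Since $\phi_s$ is $(1/t)$--Lipschitz, every $v\in\mathcal V_g$ with $g\in\mathcal T$ satisfies
\[\dist(v,\mathcal W_0)\le\sqrt N,\qquad \dist(v,\mathcal W_{p+1})\le\frac{\dist(g,\mathcal T_p)}t+\eta_p\sqrt N.\]
As $\sum_p2^{p/2}\eta_p\lesssim\sqrt q$, it follows that $\gamma_2(\mathcal V)\lesssim\sqrt{qN}+\rho\|\Psi(X,:)\|_F/t$. Since $\E\|\Psi(X,:)\|_F\le\beta\sqrt N$,
\begin{equation}\label{EQ:FixedRadius}
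\E Z_\rho\lesssim\frac1{\sqrt N}\Big(\sqrt q+\frac{\beta\rho}t\Big).
\end{equation}

It remains to treat all radii at once. Changing one sample point changes $Z_\rho$ by at most $1/N$. The bounded differences inequality therefore gives $\Prob(\sqrt N(Z_\rho-\E Z_\rho)>u)\le e^{-2u^2}$. For $p\geq1$, put $\rho_p=pt/\beta$ (if $\beta=0$, then $y$ is irrelevant and any radius may be used), and let
\[\omega=\sup_{p\ge1}\big(\sqrt N(Z_{\rho_p}-\E Z_{\rho_p})-p\big)_+.\]
Then $\Prob(\omega>u)\le\sum_{p\ge1}e^{-2(p+u)^2}\le e^{-u^2}$. Given $y$, take $p=\lfloor\beta\|y\|/t\rfloor+1$. We obtain $\Delta(f+\Psi y)\le\E Z_{\rho_p}+(p+\omega)/\sqrt N$, and \eqref{EQ:FixedRadius} completes the proof.\qed

\section{Proof of Lemma \ref{LEM:Assignment}}\label{APP:Assignment}

Each weight is zero with probability $1-e^{-\lambda/N}$, and is otherwise exponential of mean $1$. We regard the zeros as the edges of a random bipartite graph on the rows and columns. Put $P_N(\lambda)=\Prob(\tau\ge\tau')$ and $V_N(\lambda)=\E\tau$. We will show that
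\begin{equation}\label{EQ:Goal}
\limsup_{N\to\infty}\int_0^1\lambda P_N(\lambda)\,d\lambda\le\frac{\pi^2}{12}+2\log2-2<0.209.
\end{equation}
For large $N$, this gives $P_N(\lambda)<0.418$ for some $\lambda\in(0,1)$, as required.

\subsection{Counting Zeros in Optimal Assignments}

The cheapest assignment through $(N,N)$ has weight $\tau'+w_{NN}$. Thus $\tau\ge\tau'$ exactly when no assignment avoiding $(N,N)$ has weight less than $\tau'$. This event is independent of $w_{NN}$. When $w_{NN}=0$, it says that $(N,N)$ belongs to an optimal assignment. By symmetry, the expected number of zeros which belong to \textit{some} optimal assignment is
\begin{equation}\label{EQ:Some}
N^2(1-e^{-\lambda/N})P_N(\lambda)=N\lambda P_N(\lambda)+O(1).
\end{equation}

Almost surely, all optimal assignments have the same positive entries, and hence the same number of zeros. Let $N\zeta_N(\lambda)$ be the expectation of that number. Fix an optimal assignment $\mathcal M$. Its symmetric difference with another optimal assignment $\mathcal M'$ consists of alternating cycles and paths of zeros.

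If $\tau>0$, no such path has more edges from $\mathcal M'$ than from $\mathcal M$. Otherwise, switching along it and dropping a positive entry would improve $\mathcal M$. Since $|\mathcal M|=|\mathcal M'|$, every path is therefore balanced, and ends at one of the $2k$ vertices missed by $\mathcal M$. So each zero counted in \eqref{EQ:Some} lies in $\mathcal M$, on a cycle of zeros, or in one of at most $2k$ components of the graph of zeros.

For fixed $\lambda<1$ this graph is subcritical. The expected numbers of edges on cycles and in the largest component are $o(N)$. Also $\Prob(\tau=0)\to0$, since with high probability more than $k$ rows contain no zero. By Cauchy--Schwarz, this event contributes $o(N)$ to \eqref{EQ:Some}. Hence $\lambda P_N(\lambda)\le\zeta_N(\lambda)+o(1)$.

As a function of $\lambda$, $\tau$ is continuous and piecewise linear. Its slope is $-1/N$ times the number of positive entries in an optimal assignment. Thus $V_N(0)-V_N(1)=1-k/N-\int_0^1\zeta_N$, and bounded convergence gives
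\begin{equation}\label{EQ:Reduction}
\int_0^1\lambda P_N(\lambda)\,d\lambda\le1-\big(V_N(0)-V_N(1)\big)+o(1).
\end{equation}

\subsection{The Cover Formula}

The cover formula \cite{LW04} applies to an $N\times N$ array with a prescribed set of zeros, whose other entries are independent exponentials of mean $1$. It states that the expected least weight of an assignment of size $\ell$ is
\[\frac1{N^2}\sum_{i,j=0}^{N-1}\frac{d_{ij}}{\binom{N-1}i\binom{N-1}j}.\]
Here $d_{ij}$ counts the sets of $i$ rows and $j$ columns which are contained in a set of $\ell-1$ rows and columns covering all the zeros.

By K\H{o}nig's theorem, a set has this property exactly when $i+j+\mu\le\ell-1$, where $\mu$ is the matching number of the zeros in the remaining block. Take $\ell=N-k$, $p=N-i$, and $q=N-j$, and average over the zeros. Writing $\mu_{pq}$ for the matching number of the zeros in a $p\times q$ block, we get
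\[V_N(\lambda)=\sum_{p,q=1}^N\frac1{pq}\,\Prob(p+q-\mu_{pq}>N+k).\]
There are no zeros when $\lambda=0$. With $\mu_{pq}$ taken at $\lambda=1$, it follows that
\begin{equation}\label{EQ:Difference}
V_N(0)-V_N(1)=\sum_{p,q=1}^N\frac1{pq}\,\Prob(p+q-\mu_{pq}\le N+k<p+q).
\end{equation}

\subsection{The Limit}

Let $p/N\to u$ and $q/N\to v$, with $u,v\in(0,1)$. For $0\le\lambda\le1$ the graph on this block is subcritical, so the components of a given row and a given column converge to independent finite Poisson branching trees.

Call a vertex \textit{free} if some maximum matching misses it. The root of a finite tree is free exactly when none of its children is free in its own subtree. Hence the limiting probabilities $x/u$ and $y/v$ that a row and a column are free satisfy
\[x=ue^{-\lambda y},\qquad y=ve^{-\lambda x}.\]
These equations have a unique nonnegative solution, by contraction. Differentiating them gives $\partial_\lambda(x+y+\lambda xy)=-xy$.

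An edge between two components raises the matching number exactly when both ends are free. Therefore $\partial_\lambda\E\mu_{pq}/N\to xy$, boundedly. Changing the edges at one row changes $\mu_{pq}$ by at most one, so its variance is $O(N)$. Integrating in $\lambda$, we find that at $\lambda=1$,
\[\frac{p+q-\mu_{pq}}N\to H(u,v):=x+y+xy\quad\text{in probability},\qquad u=xe^y,\quad v=ye^x.\]
Note that $H(u,v)\le u+v$. By \eqref{EQ:Difference} and Fatou's lemma,
\begin{equation}\label{EQ:Area}
\liminf_{N\to\infty}\big(V_N(0)-V_N(1)\big)\ge\iint_{u+v>1}\frac{du\,dv}{uv}-\iint_{H(u,v)\ge1}\frac{du\,dv}{uv},
\end{equation}
where both regions are subsets of $(0,1)^2$.

The first integral is $\pi^2/6$. For the second, $dH=x\,du/u+y\,dv/v$, so $H$ is strictly increasing in each variable. The curve $H=1$ is given by $y=(1-x)/(1+x)$ for $0<x<1$, and along it $u$ increases from $0$ to $1$. The second integral therefore equals
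\begin{align*}
\int_{H=1}(-\log v)\,d\log u&=\int_0^1\Big(\log\frac{1+x}{1-x}-x\Big)\Big(\frac1x-\frac2{(1+x)^2}\Big)dx\\
&=\frac{\pi^2}4-1-1+(2\log2-1).
\end{align*}
The right-hand side of \eqref{EQ:Area} is thus $3-\pi^2/12-2\log2$. Substituting this into \eqref{EQ:Reduction} proves \eqref{EQ:Goal}.\qed

\end{document}
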